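# A Short Convergence Proof for the Modified Halfspace-Relaxation Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Li (2012) for two modified halfspace-relaxation projection (HRP) methods for the split feasibility problem. As in that theorem, the problem is finite-dimensional and consistent, and the constraint set is a level set of a finite convex function. One inequality covers both methods and controls both the projection residual and the objective value. Cluster points are then identified by continuity alone, without a variational inequality or a bound on subgradients.

## 1. Introduction

Given nonempty closed convex sets $C\subseteq R^n$, $Q\subseteq R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for $x\in C$ such that $Ax\in Q$. Qu and Xiu [2] write it, with $z=(x^T,y^T)^T$ and $B=(-A\;\;I)$, as

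$$\text{minimize } f(z)=\tfrac12\|Bz\|^2\quad\text{subject to } z\in\Omega=C\times Q. \tag{1.1}$$

We keep the two assumptions made in [3]: the SFP has a solution, and $\Omega=\{z\mid c(z)\le0\}$ for a convex, possibly nonsmooth, function $c:R^{n+m}\to R$. The solution set of (1.1) is therefore

$$\Omega^*=\{z\mid c(z)\le 0,\ f(z)=0\}\neq\emptyset. \tag{1.2}$$

Following Fukushima [4], the HRP method of [2] replaces $\Omega$ at the iterate $z^k$ by

$$\Omega_k=\{z\mid c(z^k)+(z-z^k)^T\xi^k\le0\},\qquad \xi^k\in\partial c(z^k). \tag{1.3}$$

Li [3] combined this relaxation with the optimal step length of He, Yuan and Zhang [5]. The result is a forward-backward (FB) type method and an extragradient (EG) type method, and the main theorem [3, Theorem 5.1] says that both converge to a point of $\Omega^*$.

The proof in [3] estimates the progress of the two methods separately. It then shows that cluster points solve a variational inequality, using the local boundedness of $\partial c$ and a lemma that compares projection residuals at different step sizes. Pairs of directions with a common step length are studied in general in [6, 7]. A compact analysis of the EG direction, for a different halfspace, is given by Dong, Jiang and Gibali [8]. It uses three separate estimates of the correction direction and identifies the limit through a maximal monotone operator. For the SFP, Dong et al. [9] use inverse strong monotonicity to improve the step length.

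The purpose of this paper is to prove Li's theorem, for the same algorithms and parameter ranges, with fewer ingredients. The simplifications are as follows.

1. The two methods share one computation. They differ only in the point substituted into one projection inequality.
2. All the estimates of the step length come from one comparison: the optimal step gains at least as much as the unit step.
3. The objective value is kept in the distance estimate, so it tends to zero directly. No variational inequality, residual comparison or maximal monotonicity is needed.
4. Feasibility of cluster points follows from the inequality $2c(z^k)\le c(2z^k-\bar z^k)$, where $\bar z^k$ is the predictor. No bound on $\xi^k$ is needed.

Several of the tools are known. The gain function and the completion of the square in Section 4 come from [5–7]; see also [8, Lemma 3.3]. The factor $1-\nu^2$ is that of the unit-step methods of Korpelevich [10] and Tseng [11]. Keeping the objective value in a distance estimate is a familiar device for CQ-type methods [12, 13]. Our contribution is to combine these tools into one short argument, together with item 4, for which we know no earlier source.

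Section 2 collects the facts we use, and Section 3 states the methods. The basic inequality is proved in Section 4 and convergence in Section 5. Section 6 concludes.

## 2. Preliminaries

We quote two textbook facts. First, a convex function $R^N\to R$ is continuous and has a subgradient at every point [14]. Second, the Euclidean projection $P_S$ onto a nonempty closed convex set $S$ satisfies

$$(v-P_S(v))^T(u-P_S(v))\le0\qquad\text{for all } v\in R^N,\ u\in S. \tag{2.1}$$

The subgradient inequality gives $\Omega\subseteq\Omega_k$, so (2.1) applies to $S=\Omega_k$ and any $u\in\Omega^*$. Since $\nabla f(z)=B^TBz$ and $Bz^*=0$ for $z^*\in\Omega^*$, we also have

$$\nabla f(z)^T(z-z^*)=2f(z)\qquad\text{for all } z\in R^{n+m},\ z^*\in\Omega^*. \tag{2.2}$$

We write $L=\|B^TB\|>0$ for the Lipschitz constant of $\nabla f$.

## 3. The Modified Halfspace-Relaxation Projection Methods

These are Algorithms 1 and 2 of [3] with stopping tolerance zero. A positive tolerance can only truncate the sequence.

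*Step 1.* Choose $z^0\in R^{n+m}$, $a>0$, $0<\mu<\nu<1$ and $\theta\in(0,2)$. Put $\alpha=a$ and $k=0$.

*Step 2.* Form $\Omega_k$ by (1.3) and compute

$$\bar z^k=P_{\Omega_k}[z^k-\alpha\nabla f(z^k)]. \tag{3.1}$$

Stop if $\bar z^k=z^k$.

*Step 3.* Compute $r=\alpha\|\nabla f(z^k)-\nabla f(\bar z^k)\|/\|z^k-\bar z^k\|$. If $r>\nu$, replace $\alpha$ by $\frac23\min\{\alpha,\alpha/r\}$, recompute (3.1) and repeat this step.

*Step 4.* Put $\alpha_k=\alpha$ and

$$e_k=z^k-\bar z^k,\qquad g_k=\alpha_k\nabla f(\bar z^k),\qquad d_k=e_k-\alpha_k\nabla f(z^k)+g_k, \tag{3.2}$$

$$\gamma_k^*=\frac{e_k^Td_k}{\|d_k\|^2},\qquad \gamma_k=\theta\gamma_k^*,\qquad z^{k+1}=P_{\Omega_k}[z^k-\gamma_kh_k], \tag{3.3}$$

where $h_k=d_k$ (FB type) or $h_k=g_k$ (EG type). If $r\le\mu$, multiply $\alpha$ by $\frac32$. Increase $k$ by one and return to Step 2.

The next lemma is routine. We include it because the positive lower bound on $\alpha_k$ is taken as an assumption, without loss of generality, in [3, Remark 3.1].

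**Lemma 3.1.** *(i) For any $\alpha>0$, the point (3.1) equals $z^k$ if and only if $z^k\in\Omega^*$. Thus the methods stop exactly at solutions, and $r$ is defined whenever Step 3 is reached.*

*(ii) Step 3 is repeated finitely often at each iteration, and $\alpha_k\ge\alpha_{\min}:=\min\{a,\,2\nu/(3L)\}$.*

*Proof.* (i) If $z^k\in\Omega^*$, then $z^k\in\Omega_k$ and $\nabla f(z^k)=0$, so $\bar z^k=z^k$. Conversely, let $\bar z^k=z^k$. Then $z^k\in\Omega_k$, which means $c(z^k)\le0$. Also, (2.1) with $u=z^*\in\Omega^*$ and (2.2) give $2\alpha f(z^k)\le0$.

(ii) A rejected value satisfies $\nu<r\le\alpha L$, so both $\alpha$ and $\alpha/r$ exceed $\nu/L$. Its replacement therefore lies between $2\nu/(3L)$ and $2\alpha/3$. Both claims follow, since no other step decreases $\alpha$. □

## 4. The Optimal Step Length

The following estimate holds for both choices of direction, whether or not $z^k$ is feasible.

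**Theorem 4.1.** *Let $z^*\in\Omega^*$ and $\tau=\theta(2-\theta)(1-\nu^2)$. Whenever Step 4 is reached, $d_k\ne0$ and*

$$\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2\ \ge\ \tau\|e_k\|^2+2\theta\alpha_kf(\bar z^k). \tag{4.1}$$

*Proof.* Omit the index $k$ and write $z^+=z^{k+1}$. Consider the quadratic

$$q(t)=\|e\|^2-\|e-td\|^2=2t\,e^Td-t^2\|d\|^2.$$

The test $r\le\nu$ says that $\|e-d\|\le\nu\|e\|$, so $q(1)\ge(1-\nu^2)\|e\|^2>0$. Hence $d\neq0$ and $\gamma^*>\frac12$. As $\gamma^*$ maximizes $q$,

$$q(\gamma)=\theta(2-\theta)\,q(\gamma^*)\ge\theta(2-\theta)\,q(1)\ge\tau\|e\|^2. \tag{4.2}$$

By (3.2), $\bar z$ is the projection of $\bar z+d-g$ onto $\Omega_k$. So (2.1) gives $(g-d)^T(u-\bar z)\ge0$ for all $u\in\Omega_k$. The choice $u=z^*$ when $h=d$, and $u=z^+$ when $h=g$, turns this into the same inequality:

$$h^T(z^+-z^*)\ \ge\ d^T(z^+-\bar z)+g^T(\bar z-z^*). \tag{4.3}$$

Put $s=z-z^+$. Then $z^+-\bar z=e-s$, and $g^T(\bar z-z^*)=2\alpha f(\bar z)$ by (2.2). Applying (2.1) to the projection in (3.3), and then (4.3), we obtain

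$$
\begin{aligned}
\|z-z^*\|^2-\|z^+-z^*\|^2&=\|s\|^2+2s^T(z^+-z^*)\\
&\ge\|s\|^2+2\gamma\,h^T(z^+-z^*)\\
&\ge\|s\|^2+2\gamma\,d^T(e-s)+4\gamma\alpha f(\bar z)\\
&=\|s-\gamma d\|^2+q(\gamma)+4\gamma\alpha f(\bar z).
\end{aligned}
$$

Now (4.1) follows from (4.2) and $\gamma>\theta/2$. □

*Remark 4.2.* The corresponding estimate in [3, Theorem 4.3] has no objective term, and its constant is $\theta(2-\theta)(1-\nu)/2$. The constant $\tau$ is $2(1+\nu)$ times as large.

## 5. Convergence

We can now prove the main theorem of [3].

**Theorem 5.1.** *Under the assumptions of Section 1, the FB type and the EG type HRP methods either stop at a point of $\Omega^*$ or generate a sequence $\{z^k\}$ that converges to a point of $\Omega^*$.*

*Proof.* By Lemma 3.1 we may suppose that the sequence is infinite. By (4.1), $\|z^k-z^*\|$ is nonincreasing for every $z^*\in\Omega^*$. Hence $\{z^k\}$ is bounded and the left side of (4.1) tends to zero. Since $\alpha_k\ge\alpha_{\min}>0$, it follows that

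$$e_k\to0,\qquad f(z^k-e_k)\to0. \tag{5.1}$$

The inclusion $\bar z^k\in\Omega_k$ and the subgradient inequality give

$$c(z^k)\ \le\ e_k^T\xi^k\ \le\ c(z^k+e_k)-c(z^k). \tag{5.2}$$

Let $\tilde z$ be the limit of a subsequence of $\{z^k\}$. Along this subsequence, by continuity, (5.1) gives $f(\tilde z)=0$, and the outer terms of (5.2) give $c(\tilde z)\le c(\tilde z)-c(\tilde z)=0$. Thus $\tilde z\in\Omega^*$. Consequently $\|z^k-\tilde z\|$ is nonincreasing. It tends to zero along a subsequence, so $z^k\to\tilde z$. □

*Remark 5.2.* The proof allows the choice between $d_k$ and $g_k$ to change from one iteration to the next. It also applies to any convex $f$ whose gradient is globally Lipschitz and vanishes at some point of $\Omega$. Indeed, subtract a constant so that $\min f=0$, and replace (2.2) by the convexity inequality $\nabla f(z)^T(z-z^*)\ge f(z)$. The only effect is that $2\theta$ becomes $\theta$ in (4.1).

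## 6. Conclusions

For a consistent finite-dimensional SFP whose constraint set is a level set of a finite convex function, both modified HRP methods satisfy the single estimate (4.1). Their convergence follows from this estimate, the backtracking bound of Lemma 3.1 and the continuity of $f$ and $c$. The algorithms are unchanged, so we refer to [3] for numerical results.
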